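# APPROXIMATING THE JOINT SPECTRAL RADIUS OF NONNEGATIVE MATRICES WITH A LINEAR MAXIMIZATION ORACLE: THE SHARP TRADE-OFF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel and Nesterov estimated the joint spectral radius of a compact set of nonnegative $n\times n$ matrices within a factor $n$, by a convex program that only requires maximizing linear functions over the set. Given an oracle for such maximizations, we obtain the factor $(1+\epsilon)(1+\sqrt n)/2$ in deterministic polynomial time. For fixed $k$ and $\epsilon$ and large $n$, we obtain the factor $(\frac12+\epsilon)\sqrt{n/k}$ with $O(n^{k+6})$ oracle calls, and we prove that no randomized algorithm obtains $(\frac12-\epsilon)\sqrt{n/k}$ with $n^k$ calls. More generally, the number of calls needed for a factor $\alpha\le\sqrt n$ is $n^{O(1)}\alpha^{(1+o(1))n/(2\alpha^2)}$ as $\alpha\to\infty$. The algorithm applies to polytopes of nonnegative matrices given by linear inequalities. The lower bounds concern algorithms that see the set only through the oracle.

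**Key words.** joint spectral radius, nonnegative matrices, joint column radius, oracle complexity, proportional fairness, polytope norms

**AMS subject classifications.** 15A18, 15A60, 68Q25, 90C25

## 1. Introduction

Let $\mathcal M$ be a nonempty compact set of $n\times n$ matrices, and consider the switching system

$$x(t+1)=A(t)x(t),\qquad A(t)\in\mathcal M .$$

Its fastest exponential growth rate is the *joint spectral radius* (JSR) of Rota and Strang [21],

$$\rho(\mathcal M)=\lim_{t\to\infty}\max_{P\in\mathcal M^t}\|P\|^{1/t},$$

where $\mathcal M^t$ is the set of products of $t$ matrices from $\mathcal M$. Accurate approximation of the JSR is NP-hard [22], so one looks for tractable bounds with a guaranteed ratio. We say that $\tau$ approximates the JSR *within a factor* $\alpha$ if $\tau/\alpha\le\rho(\mathcal M)\le\tau$.

For nonnegative matrices, Blondel and Nesterov [9, Theorem 1] proved that the *joint column radius*

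$$\sigma(\mathcal M)=\inf_{u>0}\ \max_{A\in\mathcal M}\ \max_j\ \frac{\langle u,Ae_j\rangle}{u_j}$$

approximates the JSR within a factor $\min\{n,|\mathcal M|\}$. Their theorem does not need $\mathcal M$ to be listed. After a change of variables the objective is convex, and its value and a subgradient are obtained from $n$ calls to the following oracle:

$$\text{given } y,v\in\mathbb R^n_+,\ \text{ return a matrix } A\in\mathcal M \text{ maximizing } \langle y,Av\rangle. \tag{1.1}$$

Such an oracle is available for polytopes described by inequalities and for many combinatorial families of exponential size.

Several other bounds have better ratios. The best ellipsoidal norm gives $\sqrt n$ [2, 10], and sums of squares of degree $2k$ give $\binom{n+k-1}{k}^{1/(2k)}$ [19]. Kronecker powers of order $k$ give $|\mathcal M|^{1/k}$ for nonnegative matrices [8]. By running through all switching words of length $d$, one gets $n^{1/(2d)}$ from semidefinite programs [1] and, for nonnegative matrices, $n^{1/d}$ from a nonlinear eigenproblem [15]; see also [12, 20]. For an explicit list of matrices, every fixed positive power of $n$ is therefore attainable in polynomial time. These improvements, however, either enumerate $\mathcal M$ or maximize nonlinear convex functions over it. We show in section 3 that even the ellipsoidal bound cannot be computed with polynomially many linear maximizations. For general compact sets given by (1.1), the factor $n$ is, to our knowledge, the best published polynomial-time guarantee.

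We reduce this factor to $(1+\epsilon)(1+\sqrt n)/2$, which for small $\epsilon$ is below the ellipsoidal guarantee in every dimension $n\ge2$. For large $n$, polynomials of higher degree give $c\sqrt n$ for any fixed $c>0$ (Theorem 1). We then prove that the resulting trade-off between the factor and the number of calls is optimal, including the leading constant in the exponent (Theorem 2). In particular, polynomially many calls cannot give $o(\sqrt n)$. We do not improve the term $|\mathcal M|$ in the guarantee of [9]; it is retained by taking the minimum of our bound and $\sigma(\mathcal M)$.

The algorithm propagates polytopes under $\mathcal M$, as invariant polytope methods do [16], and compresses them after every step. The compression has several precedents. Bertsimas and Goyal [7] and Ben-Tal, El Housni, and Goyal [5] dominate a convex subset of the orthant by a polytope with few vertices, at a loss $O(\sqrt n)$. Related sketches of set functions appear in [3, 13]. Barvinok [4] proves the existence of polytopes with $n^{O(k)}$ vertices that approximate a symmetric convex body within $O(\sqrt{n/k})$. Our compression, Lemma 2, uses only linear maximization and has the constant needed for a sharp result. It is built from proportionally fair points, which go back to Nash [18] and whose square-root loss of efficiency was studied in [6]. The lower bound hides a random point outside a ball, as in the oracle lower bounds for radii of convex bodies [11].

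Section 2 contains the algorithm, section 3 the lower bounds, and section 4 some applications.

**Notation.** We assume $n\ge2$. Inequalities between vectors or matrices, and the absolute value $|x|$, are entrywise. The coordinate vectors are $e_1,\dots,e_n$, and their sum is $\mathbf 1$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\langle W,A\rangle=\operatorname{tr}(W^TA)$. The support function of a compact set $K$ is $h_K(y)=\max_{x\in K}\langle y,x\rangle$.

## 2. The approximation algorithm

Let $K\subset\mathbb R^n_+$ be nonempty, compact, and convex. A *maximization over $K$* finds, for a given $y\ge0$, a point attaining $h_K(y)$. If a linear form $c\ge0$ vanishes on $K$, we read $\langle c,x\rangle/\langle c,z\rangle$ as $0$ for $x,z\in K$.

The algorithm rests on two lemmas. The first computes an approximately proportionally fair point by the Frank–Wolfe method [14].

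**Lemma 1.** *Let $c_1,\dots,c_d\in\mathbb R^n_+$, let $\omega_1,\dots,\omega_d>0$ have sum $\Omega$ and minimum $\omega$, and let $0<\delta\le1$. With at most $d+1+16\,\Omega\ln d/(\delta^2\omega)$ maximizations over $K$, one can find $z\in K$ such that $\langle c_j,z\rangle>0$ whenever $h_K(c_j)>0$, and*

$$\sum_{j=1}^d\omega_j\frac{\langle c_j,x\rangle}{\langle c_j,z\rangle}\le(1+\delta)\Omega\qquad\text{for all }x\in K. \tag{2.1}$$

*Proof.* Maximize each $c_j$ over $K$ and discard the forms that vanish on $K$. If none remains, any of the maximizers will do. Discarding forms does not increase $d$, $\Omega$, or $\Omega/\omega$, so we may assume that no form vanishes. Rescale the weights so that $\Omega=1$.

Put $\Phi(z)=\sum_j\omega_j\ln\langle c_j,z\rangle$, and start with $z$ equal to the average of the $d$ maximizers. Then $\langle c_j,z\rangle\ge h_K(c_j)/d$, so $\Phi$ can increase by at most $\ln d$ on $K$.

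Maximize the left side of (2.1) over $x\in K$, and stop if (2.1) holds. Otherwise, replace $z$ by $(1-t)z+tx$, where $x$ is the maximizer and $t=\delta\omega/8$. With $r_j=\langle c_j,x\rangle/\langle c_j,z\rangle$, the increase of $\Phi$ is $\sum_j\omega_j\ln(1+t(r_j-1))$. To bound this from below, we may scale the $r_j$ down until $\sum_j\omega_jr_j=1+\delta$. Then

$$\sum_j\omega_j(r_j-1)^2\le\sum_j\omega_jr_j^2\le 4/\omega .$$

Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, the increase is at least $t\delta-4t^2/\omega=\delta^2\omega/16$. This bounds the number of steps. □

For positive integers $k,g$ with $gk\le n$, define

$$\gamma=\frac12\left(g+\sqrt{g^2-1+\frac nk}\right). \tag{2.2}$$

This number satisfies

$$4k\gamma(\gamma-g)=n-k,\qquad g\le\gamma\le g+\tfrac12\sqrt{n/k}. \tag{2.3}$$

Given a further positive integer $s$, put

$$\delta=\frac1s,\qquad \beta=\frac{\lceil s\gamma\rceil}{s},\qquad \Gamma=(1+\delta)^4\beta,\qquad N=2n\left(\frac{15(s+1)n}{gk}\right)^k .$$

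The number $\beta$ is a rational substitute for $\gamma$, and $\gamma\le\beta\le(1+\delta)\gamma$.

**Lemma 2.** *With $O(n^2s^2N\log n)$ maximizations over $K$, one can find a set $V\subset K$ of at most $N$ points such that*

$$h_V(y)\le h_K(y)\le\Gamma\,h_V(y)\qquad\text{for all }y\in\mathbb R^n_+. \tag{2.4}$$

*Proof.* Put $\eta=1/(4k\beta^2)$. Since $\beta\ge\gamma$, (2.3) gives

$$\eta(n-k)\le1-g/\beta. \tag{2.5}$$

Split $\{1,\dots,n\}$ into $g$ blocks of sizes $\lfloor n/g\rfloor$ or $\lceil n/g\rceil$. Each block has between $k$ and $2n/g$ elements. For every $k$-element set $R$ contained in a block, add the following points to $V$.

(a) Apply Lemma 1 to the forms $e_i$, $i\in R$, with unit weights and accuracy $1$. Add the resulting point $\zeta$, which satisfies

$$\sum_{i\in R}x_i/\zeta_i\le2k\qquad\text{for all }x\in K. \tag{2.6}$$

(b) For each family of positive integers $(m_i)_{i\in R}$ with $\sum_i m_i\le(s+1)k$, put

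$$q=\sum_{i\in R,\ \zeta_i>0}\frac{m_i}{\zeta_i}\,e_i .$$

Apply Lemma 1, with accuracy $\delta$, to the form $q$ with weight $1$ and the forms $e_i$, $i\notin R$, with weight $\eta$. Add the resulting point $z$. By (2.5), it satisfies

$$\frac{\langle q,x\rangle}{\langle q,z\rangle}+\eta\sum_{i\notin R}\frac{x_i}{z_i}\le2(1+\delta)-\frac g\beta\qquad\text{for all }x\in K. \tag{2.7}$$

There are at most $g(2en/(gk))^k$ sets $R$. For each of them there are $\binom{(s+1)k}{k}\le(e(s+1))^k$ families $(m_i)$. As $2e^2<15$, we get $|V|\le N$. Each application of Lemma 1 has $d\le n$ and $\Omega/\omega\le8k\beta^2=O(n^2)$, which gives the number of maximizations.

The left inequality in (2.4) holds because $V\subset K$. For the right one, fix $x\in K$ and $y\ge0$ with $\langle y,x\rangle>0$, and write $a_i=x_iy_i$. In each block, mark $k$ indices with the largest values $a_i$. Among these $g$ marked sets, let $R$ be one for which $H_0=\sum_{i\in R}a_i$ is largest. Then $H_0>0$, the marked $a_i$ sum to at most $gH_0$, and every unmarked $a_i$ is at most $H_0/k$.

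Let $\zeta$ be the point associated with $R$ in (a). For $i\in R$ we have $\zeta_i>0$ unless the $i$th coordinate vanishes on $K$. We may therefore rescale $y$ so that $\sum_{i\in R}y_i\zeta_i=sk$. The integers $m_i=\lfloor y_i\zeta_i\rfloor+1$ are then admissible in (b). Let $q$ and $z$ correspond to them. For $i\in R$ with $\zeta_i>0$ we have $y_i\le q_i\le y_i+1/\zeta_i$. Hence $H:=\langle q,x\rangle\ge H_0$, and (2.6) applied to $z$ gives

$$\langle q,z\rangle\le\sum_{i\in R}y_iz_i+2k\le\sum_{i\in R}y_iz_i+2\delta\langle y,\zeta\rangle. \tag{2.8}$$

If $i$ is unmarked and $a_i>0$, then $y_iz_i>0$. The arithmetic-geometric mean inequality and $a_i\le H/k$ give

$$a_i\le\beta y_iz_i+\frac{a_i^2}{4\beta y_iz_i}\le\beta y_iz_i+\beta H\eta\,\frac{x_i}{z_i}.$$

Put $Z=\sum_{i\notin R}y_iz_i$ and $u=H/\langle q,z\rangle$. All unmarked indices lie outside $R$. Summing over them and using (2.7), we obtain

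$$\begin{aligned}
\langle y,x\rangle&\le gH+\beta Z+\beta H\left(2(1+\delta)-\frac g\beta-u\right)\\
&=\beta Z+\beta\,u\,\bigl(2(1+\delta)-u\bigr)\langle q,z\rangle\\
&\le\beta(1+\delta)^2\bigl(Z+\langle q,z\rangle\bigr).
\end{aligned}$$

By (2.8),

$$Z+\langle q,z\rangle\le\langle y,z\rangle+2\delta\langle y,\zeta\rangle\le(1+\delta)^2h_V(y).$$

Thus $\langle y,x\rangle\le\Gamma h_V(y)$. □

Our first theorem follows by applying this compression along the trajectories of the system.

**Theorem 1.** *Let $\mathcal M$ be a compact set of nonnegative $n\times n$ matrices given by the oracle (1.1). Let $k,g$ be positive integers with $gk\le n$, let $\gamma$ be given by (2.2), and let $0<\epsilon\le1$. A deterministic algorithm computes a number $\tau$ with*

$$\frac{\tau}{(1+\epsilon)\gamma}\le\rho(\mathcal M)\le\tau, \tag{2.9}$$

*using at most*

$$Q=C\,n^6\epsilon^{-3}\left(\frac{210\,n}{\epsilon gk}\right)^{2k} \tag{2.10}$$

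*calls, where $C$ is an absolute constant. If the oracle returns rational matrices of bit size at most $b$, the running time is polynomial in $Q$ and $b$.*

*In particular, $k=g=1$ gives the factor $(1+\epsilon)(1+\sqrt n)/2$ with $O(n^8\epsilon^{-5})$ calls.*

*Proof.* Take $s=\lceil12/\epsilon\rceil$ and $\ell=\lceil s\log_2n\rceil$. Since $(1+\delta)^s\ge2$, we have $n^{1/\ell}\le1+\delta$.

For each $j=1,\dots,n$, start with $V_0^j=\{e_j\}$. For $t=1,\dots,\ell$, let $V_t^j$ be the set produced by Lemma 2 from

$$K_t^j=\operatorname{Conv}\{Av:\ A\in\mathcal M,\ v\in V_{t-1}^j\}.$$

A maximization over $K_t^j$ takes at most $N$ calls to (1.1), one for each $v$. Define a matrix $B$ and a number $\tau_0$ by

$$B_{ij}=\max_{v\in V_\ell^j}v_i,\qquad \tau_0=\Gamma\rho(B)^{1/\ell}.$$

The output is any number $\tau$ with $\tau_0\le\tau\le(1+\delta)\tau_0$. The number of calls is $O(n\ell\cdot n^2s^2N^2\log n)$. As $s+1\le14/\epsilon$, this is bounded by (2.10).

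To prove (2.9), fix $j$ and put $f_t(y)=\max_{P\in\mathcal M^t}\langle y,Pe_j\rangle$, with $f_0(y)=y_j$. Then

$$f_t(y)=\max_{A\in\mathcal M}f_{t-1}(A^Ty),\qquad h_{K_t^j}(y)=\max_{A\in\mathcal M}h_{V_{t-1}^j}(A^Ty).$$

Since $A^Ty\ge0$ when $y\ge0$, induction and (2.4) give $h_{V_t^j}\le f_t\le\Gamma^th_{V_t^j}$ on $\mathbb R^n_+$. Taking $t=\ell$ and $y=e_i$, we find

$$B_{ij}\le\max_{P\in\mathcal M^\ell}P_{ij}\le\Gamma^\ell B_{ij}. \tag{2.11}$$

By the right inequality, every $P\in\mathcal M^\ell$ satisfies $0\le P\le\Gamma^\ell B$. Hence $\rho(\mathcal M)\le\tau_0$.

Conversely, an entry of $B^d$ is a sum of $n^{d-1}$ terms $B_{i_0i_1}\cdots B_{i_{d-1}i_d}$. By the left inequality in (2.11) and nonnegativity, each term is at most an entry of some matrix in $\mathcal M^{\ell d}$. Taking $d$th roots and letting $d\to\infty$ gives $\rho(B)\le n\rho(\mathcal M)^\ell$. Since $(1+\delta)^7\le e^{7\epsilon/12}\le1+\epsilon$, we conclude that

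$$\tau\le(1+\delta)^7\gamma\left(\frac{\rho(B)}n\right)^{1/\ell}\le(1+\epsilon)\gamma\left(\frac{\rho(B)}n\right)^{1/\ell}\le(1+\epsilon)\gamma\,\rho(\mathcal M). \tag{2.12}$$

Finally, suppose the answers are rational. Each new point is either an answer applied to an earlier point, or a convex combination of earlier points with coefficients of bit size $O(\log(ns))$. Each such operation multiplies a common denominator of all existing points by an integer of polynomial bit size. The entries of the points are at most $(n2^b)^\ell$. All points therefore have bit size polynomial in $Q$ and $b$, and so do the forms $q$ and the query vectors $\sum_j\omega_jc_j/\langle c_j,z\rangle$. The last step approximates the Perron root of one rational matrix to a prescribed relative accuracy, which takes polynomial time. □

Both inequalities in (2.9) come with certificates.

**Corollary 1.** *In the setting of Theorem 1 and its proof, one can construct without further oracle calls:*

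(a) *for any $r>\tau$, a polytope norm, described by at most $n\ell N$ points, in which every $A\in\mathcal M$ has operator norm at most $r$;*

(b) *a product $P\in\mathcal M^t$, with $1\le t\le n\ell$, such that $\rho(P)^{1/t}\ge\tau/((1+\epsilon)\gamma)$.*

*Proof.* (a) The matrix $D=(\Gamma/r)^\ell B$ has spectral radius less than $1$. So $u=(I-D^T)^{-1}\mathbf 1$ is positive and satisfies $D^Tu\le u$. Consider the points

$$(\Gamma/r)^t\,v/u_j,\qquad v\in V_t^j,\quad 0\le t<\ell,\quad 1\le j\le n.$$

Let $U$ be the set of $x\in\mathbb R^n$ such that $|x|$ is bounded above by a convex combination of these points. It is a symmetric polytope, and it contains every $x$ with $\langle u,|x|\rangle\le1$.

Let $A\in\mathcal M$ and $v\in V_t^j$. By (2.4) and the separation theorem, $Av\le\Gamma v'$ for some $v'\in\operatorname{Conv}V_{t+1}^j$. Thus $A/r$ maps the point associated with $v$ to a nonnegative vector bounded by $(\Gamma/r)^{t+1}v'/u_j$. If $t+1<\ell$, this vector lies in $U$ by definition. If $t+1=\ell$, it is bounded by $De_j/u_j$, which lies in $U$ because $D^Tu\le u$. Since $|Ax|\le A|x|$, it follows that $AU\subset rU$.

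(b) Each $v\in V_t^j$ with $t\geq 1$ is a known convex combination of points $Av'$, $v'\in V_{t-1}^j$. For any $y$, one of these satisfies $\langle A^Ty,v'\rangle\ge\langle y,v\rangle$. Starting from $y=e_i$ and going backward, we find $P^{ij}\in\mathcal M^\ell$ whose $(i,j)$ entry is at least $B_{ij}$.

Let $\mu$ be the largest geometric mean of the entries of $B$ along a simple cycle, loops included. Then $\operatorname{tr}B^d\le(n\mu)^d$ for all $d$, so $\rho(B)\le n\mu$. Multiply the matrices $P^{ij}$ along an optimal cycle, of length $c\le n$. The product has length $c\ell$ and a diagonal entry at least $\mu^c$. The claim follows from (2.12). □

*Example 1.* The joint column radius uses (1.1) only for $v=e_j$, and such queries cannot beat the factor $n$. Take $\mathcal M=\{\mathbf 1e_j^T:1\le j\le n\}$, as in [9, Example 1], and $\mathcal M'=\mathcal M\cup\{\mathbf 1\mathbf 1^T\}$. The matrix $\mathbf 1e_j^T$ is a valid answer to the query $(y,e_j)$ for both sets. Yet $\rho(\mathcal M)=1$ and $\rho(\mathcal M')=n$.

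## 3. Lower bounds on the number of oracle calls

In this section we allow a stronger oracle: for any real matrix $W$, it returns a maximizer of $\langle W,A\rangle$ over $\mathcal M$. Algorithms may be randomized, and computation between calls is free. An algorithm *achieves the factor $\alpha$ with $Q$ calls* on a class of sets if it never makes more than $Q$ calls and, for every set in the class and every valid oracle for it, approximates the JSR within a factor $\alpha$ with probability at least $2/3$.

The first lemma turns a moment estimate into a lower bound.

**Lemma 3.** *Let $\xi$ be a random vector in $\mathbb R^n$ taking finitely many values. Let $\theta,\Lambda,c>0$ and $\alpha\ge1$ satisfy*

$$\mathbb E\,e^{\theta\langle w,\xi\rangle^2}\le\Lambda\ \text{ whenever }\|w\|=1,\qquad \mathbb P(\|\xi\|^2\le\alpha c)\le\frac1{12}.$$

*An algorithm achieving the factor $\alpha$ on compact convex sets of real $n\times n$ matrices needs $Q\ge e^{2\theta c}/(12\Lambda^2)$ calls. If $\xi\ge0$, the same holds on compact convex sets of nonnegative matrices.*

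*Proof.* Let $\mathcal M_0=\{A:\|A\|\le c\}$; in the nonnegative case, also require $A\ge0$. Then $\rho(\mathcal M_0)=c$. Let $\xi'$ be an independent copy of $\xi$, and put

$$X=\xi\xi'^T,\qquad \mathcal M_X=\operatorname{Conv}\bigl(\mathcal M_0\cup\{X,X^T\}\bigr).$$

We have $\rho(\mathcal M_X)\ge\rho(XX^T)^{1/2}=\|\xi\|\,\|\xi'\|$, which exceeds $\alpha c$ with probability at least $5/6$.

Fix $W$, and let $E$ be the event $\langle W,X\rangle>h_{\mathcal M_0}(W)$. We claim that

$$\mathbb P(E)\le\pi:=\Lambda^2e^{-2\theta c}. \tag{3.1}$$

Suppose $\mathbb P(E)>0$ and put $Y=\mathbb E[X\mid E]$. Then $\langle W,Y\rangle>h_{\mathcal M_0}(W)$, so $Y\notin\mathcal M_0$. As $Y\ge0$ in the nonnegative case, in both cases $\|Y\|>c$. Choose unit vectors $w,w'$ with $\langle w,Yw'\rangle>c$. Jensen's inequality and independence give

$$e^{2\theta c}\le\mathbb E\bigl[e^{2\theta\langle w,\xi\rangle\langle w',\xi'\rangle}\mid E\bigr]\le\frac{\mathbb E\,e^{\theta\langle w,\xi\rangle^2+\theta\langle w',\xi'\rangle^2}}{\mathbb P(E)}\le\frac{\Lambda^2}{\mathbb P(E)}.$$

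This proves (3.1). The same estimate holds for $X^T$, which has the same law as $X$.

Fix an oracle for $\mathcal M_0$. Let the oracle for $\mathcal M_X$ give the same answer unless $X$ or $X^T$ is strictly better. Run the algorithm on both sets with the same random choices. Its queries on $\mathcal M_0$ are independent of $X$, so by (3.1) the two runs differ with probability at most $2Q\pi$.

On $\mathcal M_0$ the output is at most $\alpha c$ with probability at least $2/3$. Hence the probability of error on $\mathcal M_X$, averaged over $X$, is at least $2/3-2Q\pi-1/6$. This cannot exceed $1/3$, so $Q\ge1/(12\pi)$. □

We apply this to a sparse Boolean vector. The next estimate is related to the Kearns–Saul inequality [17]. We leave the variables uncentered, which is what yields the sharp constant.

**Lemma 4.** *Let $0<\delta\le1$, $0<p<1$, and $L=\ln(1/p)-1$. Assume $L>1$ and $4eLp\le\delta^2$. Let $\xi\in\{0,1\}^n$ have independent entries of mean $p$. Then, for every unit vector $w$,*

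$$\mathbb E\,e^{(L-1)\langle w,\xi\rangle^2}\le\sqrt L\,\exp\bigl(e^{2\delta}Lp^2n\bigr).$$

*Proof.* We first show that, for all real $\lambda$,

$$\psi(\lambda):=\ln(1-p+pe^\lambda)\le\frac{\lambda^2}{4L}+e^{2\delta}Lp^2. \tag{3.2}$$

For $\lambda\le0$ we have $\psi(\lambda)\le0$. For $0\le\lambda\le\delta$ we have $\psi(\lambda)\le p(e^\lambda-1)\le pe^\delta\lambda$, and (3.2) follows from the arithmetic-geometric mean inequality.

For $\delta\le\lambda\le L+1$ we use $\psi(\lambda)\le pe^\lambda$, so it suffices to check that $\lambda^2e^{-\lambda}\ge4Lp$. The left side is log-concave, so only the endpoints matter. At $\lambda=\delta$ it is at least $\delta^2/e\ge4Lp$. At $\lambda=L+1$ it equals $(L+1)^2p\ge4Lp$.

For $\lambda\ge L+1$ we have $pe^\lambda\ge1$, and so $\psi(\lambda)\le\ln(2pe^\lambda)\le\lambda-L\le\lambda^2/(4L)$. This proves (3.2).

Now put $\theta=L-1$, and let $G$ be a standard Gaussian variable independent of $\xi$. Applying (3.2) to each coordinate, conditionally on $G$, we get

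$$\mathbb E\,e^{\theta\langle w,\xi\rangle^2}=\mathbb E\,e^{\sqrt{2\theta}\,G\langle w,\xi\rangle}\le\exp\bigl(e^{2\delta}Lp^2n\bigr)\,\mathbb E\,e^{\theta G^2/(2L)} .$$

The last expectation equals $(1-\theta/L)^{-1/2}=\sqrt L$. □

Let $Q(n,\alpha)$ be the least number of calls with which the factor $\alpha$ can be achieved on compact sets of nonnegative $n\times n$ matrices.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\alpha_0$ such that, whenever $\alpha_0\le\alpha\le\sqrt n$,*

$$\alpha^{(1-\epsilon)\frac{n}{2\alpha^2}}\ \le\ Q(n,\alpha)\ \le\ n^8\,\alpha^{(1+\epsilon)\frac{n}{2\alpha^2}}.$$

*The upper bound is attained by a deterministic algorithm using only the queries (1.1). The lower bound holds already for convex sets.*

*Proof.* Put $\delta=\epsilon/10$ and $\nu=n/(2\alpha^2)\ge1/2$. Below, "large $\alpha$" refers to a threshold depending only on $\epsilon$.

For the lower bound, take $p=1/(2\alpha)$, so that $\nu=2p^2n$ and $L=\ln(2\alpha)-1$. Lemma 4 applies for large $\alpha$. Put $\theta=L-1$ and $c=(1-\delta)\nu$. Then $\alpha c=(1-\delta)pn$ and $pn\ge\alpha/2$. For large $\alpha$, Chebyshev's inequality gives

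$$\mathbb P(\|\xi\|^2\le\alpha c)\le\frac1{\delta^2pn}\le\frac1{12}.$$

By Lemma 3 and the inequalities $e^{2\delta}\le1+3\delta$ and $\nu\ge1/2$,

$$\begin{aligned}
\ln Q(n,\alpha)&\ge\nu\bigl[2(1-\delta)(L-1)-e^{2\delta}L\bigr]-\ln(12L)\\
&\ge\nu\bigl[(1-5\delta)L-2-2\ln(12L)\bigr].
\end{aligned}$$

For large $\alpha$ this is at least $(1-\epsilon)\nu\ln\alpha$.

For the upper bound, apply Theorem 1 with accuracy $\delta$ and

$$g=\lfloor\delta\alpha\rfloor,\qquad k=\left\lceil\frac{n}{4(1-2\delta)^2\alpha^2}\right\rceil .$$

For large $\alpha$ we have $g\ge\delta\alpha/2\ge1$. Also $k\le2n/\alpha^2$, so $gk\le n$. By (2.3), $\gamma\le(1-\delta)\alpha$, so the factor achieved is at most $\alpha$.

In (2.10), the base is at most $1680\,\alpha/\delta^2$, which is at most $\alpha^{1+\delta}$ for large $\alpha$. The exponent satisfies $2k\le\nu(1-2\delta)^{-2}+2$. Since $(1+\delta)(1-2\delta)^{-2}\le1+\epsilon$ and $\alpha^2\le n$, the number of calls is at most $C\delta^{-3}n^{7+\delta}\alpha^{(1+\epsilon)\nu}$. For large $\alpha$ this is at most $n^8\alpha^{(1+\epsilon)\nu}$. □

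For polynomial budgets the result takes the following form.

**Corollary 2.** *Fix an integer $k\ge1$ and $\epsilon\in(0,1/2)$, and let $n$ be sufficiently large. On compact sets of nonnegative matrices, the factor $(\frac12+\epsilon)\sqrt{n/k}$ is achieved deterministically with $O(n^{k+6})$ calls to (1.1). No algorithm achieves the factor $(\frac12-\epsilon)\sqrt{n/k}$ with $n^k$ calls.*

*Proof.* Apply Theorem 1 with $g=\lfloor(\epsilon/3)\sqrt{n/k}\rfloor$. Then $n/(gk)=O(\sqrt n)$, and the first claim follows from (2.3) and $(1+\epsilon)(\frac12+\frac\epsilon3)\le\frac12+\epsilon$.

For $\alpha=(\frac12-\epsilon)\sqrt{n/k}$, Theorem 2 gives $Q(n,\alpha)\ge(\alpha^2)^{k\kappa}$, where $\kappa=(1-\epsilon)/(1-2\epsilon)^2>1$. This exceeds $n^k$ for large $n$. □

The sets used in Lemma 3 are closed under transposition, so their JSR equals $\max_{A\in\mathcal M}\|A\|$. The lower bounds therefore also apply to every quantity that always lies between $\rho(\mathcal M)$ and $\max_{A\in\mathcal M}\|A\|$. In particular, the ellipsoidal bound of [2, 10] cannot be approximated within $o(\sqrt n)$ with polynomially many calls.

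Nonnegativity is essential in Theorem 1.

**Corollary 3.** *On compact convex sets of real $n\times n$ matrices, achieving a factor $\alpha$ requires at least $e^{n/(4\alpha)}/24$ calls. Hence polynomially many calls cannot achieve a factor $o(n/\log n)$.*

*Proof.* Let $\xi$ be uniform on $\{-1,1\}^n$. Since $\cosh\lambda\le e^{\lambda^2/2}$, the Gaussian argument of Lemma 4 gives $\mathbb E\,e^{\langle w,\xi\rangle^2/4}\le\mathbb E\,e^{G^2/4}=\sqrt2$ for unit $w$. Apply Lemma 3 with $\theta=1/4$, $\Lambda=\sqrt2$, and $c=n/(2\alpha)$. □

## 4. Applications

**4.1. Polyhedral uncertainty.** For the Leontief model, the JSR is computed exactly in [9] when the columns of the consumption matrix vary independently. Constraints that link several columns, such as a common budget on the deviations from nominal data, destroy this independence. They lead to a polytope $\mathcal M$ of nonnegative matrices described by rational linear inequalities.

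The oracle (1.1) is then a linear program, whose optimal vertices have polynomial bit size. By Theorem 1 and Corollary 2, for every fixed $c>0$ and all large $n$, the JSR can be approximated within $c\sqrt n$ in time polynomial in the input size. Corollary 1 gives either a norm in which all matrices of $\mathcal M$ are strict contractions, or a periodic switching law with growth rate at least $1/(c\sqrt n)$. Theorem 2 does not exclude better algorithms that inspect the inequalities themselves, and we leave that question open.

**4.2. Combinatorial design of networks.** Let $A_0,\dots,A_d$ be symmetric nonnegative rational $n\times n$ matrices. Let $F\subset\{0,1\}^d$ be a family over which linear functions can be maximized in polynomial time, such as the spanning trees or matchings of a graph. Consider

$$\max_{x\in F}\ \rho\Bigl(A_0+\sum_{i=1}^dx_iA_i\Bigr).$$

By symmetry, the optimal value is the JSR of the set of feasible matrices, and this set has a polynomial-time oracle. Some factor $A$ of the product $P$ in Corollary 1(b) satisfies $\rho(A)=\|A\|\ge\rho(P)^{1/t}$. We thus find in polynomial time a design within a factor $(1+\epsilon)(1+\sqrt n)/2$ of the optimum, without assuming independent columns.

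**4.3. Explicit lists.** Suppose $\mathcal M$ is a list of $m$ nonnegative rational matrices. Applying Theorem 1 to $\mathcal M^d$ gives the factor

$$\left((1+\epsilon)\,\frac{1+\sqrt n}{2}\right)^{1/d}$$

in time $m^d$ times a polynomial in $d$, $1/\epsilon$, and the input size. For the same word length $d$ and small $\epsilon$, this is below the guarantees $n^{1/d}$ of [15] and $n^{1/(2d)}$ of [1].

## References

[1] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani, *Joint spectral radius and path-complete graph Lyapunov functions*, SIAM J. Control Optim., 52 (2014), pp. 687–717.

[2] T. Ando and M.-H. Shih, *Simultaneous contractibility*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 487–498.

[3] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden, *Sketching valuation functions*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2012.

[4] A. Barvinok, *Thrifty approximations of convex bodies by polytopes*, arXiv:1206.3993.

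[5] A. Ben-Tal, O. El Housni, and V. Goyal, *A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization*, arXiv:1801.06751.

[6] D. Bertsimas, V. F. Farias, and N. Trichakis, *The price of fairness*, Oper. Res., 59 (2011), pp. 17–31.

[7] D. Bertsimas and V. Goyal, *On the power and limitations of affine policies in two-stage adaptive optimization*, Math. Program., 134 (2012), pp. 491–531.

[8] V. D. Blondel and Y. Nesterov, *Computationally efficient approximations of the joint spectral radius*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 256–272.

[9] V. D. Blondel and Y. Nesterov, *Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 865–876.

[10] V. D. Blondel, Y. Nesterov, and J. Theys, *On the accuracy of the ellipsoid norm approximation of the joint spectral radius*, Linear Algebra Appl., 394 (2005), pp. 91–107.

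[11] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika, 48 (2001), pp. 63–105.

[12] V. Bui, *On the joint spectral radius of nonnegative matrices*, arXiv:2104.13073.

[13] K. Cohavi and S. Dobzinski, *Faster and simpler sketches of valuation functions*, arXiv:1407.7269.

[14] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[15] S. Gaubert and N. Stott, *A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices*, arXiv:1805.03284.

[16] N. Guglielmi and V. Protasov, *Exact computation of joint spectral characteristics of linear operators*, Found. Comput. Math., 13 (2013), pp. 37–97.

[17] M. Kearns and L. Saul, *Large deviation methods for approximate probabilistic inference*, in Proc. Conference on Uncertainty in Artificial Intelligence, 1998.

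[18] J. F. Nash, *The bargaining problem*, Econometrica, 18 (1950), pp. 155–162.

[19] P. A. Parrilo and A. Jadbabaie, *Approximation of the joint spectral radius using sum of squares*, Linear Algebra Appl., 428 (2008), pp. 2385–2402.

[20] V. Y. Protasov, R. M. Jungers, and V. D. Blondel, *Joint spectral characteristics of matrices: A conic programming approach*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2146–2162.

[21] G.-C. Rota and W. G. Strang, *A note on the joint spectral radius*, Indag. Math., 22 (1960), pp. 379–381.

[22] J. N. Tsitsiklis and V. D. Blondel, *The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate*, Math. Control Signals Systems, 10 (1997), pp. 31–40.
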